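# Faster Verification of Metric Proportionality via Sparse Ball Families

Claude

*Autonomous unpublished manuscript*

## Abstract

The mEJR+ factor measures how proportionally a slate of $k$ points represents a population of $n$ points in a metric space. Anonymous (2026) computes it in $O(n^2(\log n+k))$ time and uses it as a reward for reinforcement learning. We give a deterministic $(1+\varepsilon)$-approximation in $O(n^2\varepsilon^{-1}\log(2/\varepsilon))$ time, for every slate size and every metric. At fixed accuracy this is $O(n^2)$, which is optimal and saves a factor of up to $n$. We also compute the factor exactly in $O(n^2(\log n+k(\log\log n)^2/\log n))$ time. Finally, we show that exact verification needs $\Omega(n^2\log n)$ algebraic operations. Under the Orthogonal Vectors hypothesis, neither the exponent of $k$ in the exact bound nor that of $1/\varepsilon$ in the approximate bound can be lowered.

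## 1 Introduction

Simulation-augmented generation (Milli et al., 2026) answers a contested question by consulting simulated members of a population. Since only $k$ of the $n$ simulations can be consulted, Kraiczy et al. (2026) ask that the chosen slate be proportional in a metric space of viewpoints. Anonymous (2026) trains a router for this task with the reward $-\log\beta^\star(X)$. Here $\beta^\star(X)$, the *mEJR+ factor*, is the least stretch of distances under which the slate $X$ satisfies metric EJR+ (Brill & Peters, 2023; Kellerhals & Peters, 2024).

**The verification challenge.** Training evaluates the factor once for each sampled slate. A violation may occur around any unselected candidate, at any of $n$ radii, and at any of $k$ levels of representation. There are thus up to $n^2k$ conditions to check, although the input has only $n^2$ distances.

**Prior work and its limitations.** The fastest algorithm we know of is that of Anonymous (2026, Theorem 1). It sorts the distances and then makes one quadratic-time pass per level, for a total of $O(n^2(\log n+k))$. He et al. (2026) reach the same bound for a different axiom, DC-mPJR+. The bound is cubic when $k$ is proportional to $n$, and neither work shows that either of its two terms is needed.

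**Our approach: one sweep over few balls.** We handle all levels in a single sweep over balls of increasing radius. With the right bookkeeping, a ball costs $O(n)$ amortized time whatever the value of $k$. We then show that, in any metric, $O(n\varepsilon^{-1}\log(2/\varepsilon))$ balls suffice for accuracy $1+\varepsilon$. The triangle inequality also lets us avoid a full sort. For the exact factor, we run the same sweep over all balls and update many counters at once.

We obtain three results.

- **Quadratic time for every slate size.** At any fixed accuracy, both the $\log n$ and the $k$ disappear from the running time (Theorem 1). No assumption is made on dimension or on the spread of the distances.
- **A faster exact algorithm.** The term $n^2k$ is reduced by a factor of $\log n/(\log\log n)^2$ (Theorem 2). The new bound is never worse than the old one, and is asymptotically smaller whenever $k=\omega(\log n)$.
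- **Lower bounds.** Theorem 1 is optimal for fixed $\varepsilon$, and Theorem 2 is optimal for fixed $k\ge2$. A polynomial saving in $k$ or in $1/\varepsilon$ would give a truly subquadratic algorithm for Orthogonal Vectors (Theorem 3).

### 1.1 Preliminaries

**Proportional representation.** We use the setting of Anonymous (2026). The population $N=[n]$ carries a metric $\Delta$, in which distinct points may be at distance zero. Every point is a voter. A slate is a set $X\subseteq N$ of size $k$ with $1\le k<n$, and $C=N\setminus X$ is the set of unselected candidates. For $\ell\in[k]$, let $q_\ell=\lceil \ell n/k\rceil\ge2$, and let $\Delta_\ell(i,X)$ be the $\ell$th smallest distance from $i$ to a member of $X$. Write
$$r_X(S)=\min_{c\in C}\max_{i\in S}\Delta(i,c),\qquad B(c,r)=\{i\in N:\Delta(i,c)\le r\}.$$
Throughout, $0/0=0$, and $a/0=+\infty$ for $a>0$.

**Definition 1 (mEJR+ factor; Anonymous, 2026).** The mEJR+ factor of $X$ is
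$$\beta^\star(X)=\max_{\ell\in[k]}\ \max_{S\subseteq N,\ |S|\ge q_\ell}\ \frac{\min_{i\in S}\Delta_\ell(i,X)}{r_X(S)}.$$
The slate satisfies mEJR+ when $\beta^\star(X)\le1$.

Replacing the numerator by the $\ell$th smallest of the values $\min_{i\in S}\Delta(i,x)$, $x\in X$, gives the *mPJR+ factor*. It is the tight parameter for the $\gamma$-mPJR+ axiom of He et al. (2026).

**Model of computation.** As in the earlier bound, a distance can be read in constant time. Comparisons and the operations $+,-,\times,/$ on distances have unit cost. All other data are held in words of $\Theta(\log n)$ bits. All algorithms are deterministic.

## 2 Faster Algorithms for the mEJR+ Factor

**Theorem 1 (Approximation in quadratic time).** *Given a slate $X$ and $\varepsilon\in(0,1]$, a value $\widehat\beta$ with*
$$\beta^\star(X)\le\widehat\beta\le(1+\varepsilon)\beta^\star(X)$$
*can be computed in $O(n^2\varepsilon^{-1}\log(2/\varepsilon))$ time.*

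The values $0$ and $+\infty$ are therefore reported exactly. In all other cases, the reward $-\log\beta^\star(X)$ is obtained with additive error at most $\varepsilon$.

**Theorem 2 (Faster exact computation).** *The factor $\beta^\star(X)$ can be computed exactly in time*
$$O\!\left(n^2\Big(\log n+\frac{k(\log\log n)^2}{\log n}\Big)\right).$$

We record two consequences, proved in Appendix B. The first gives exact verification in quadratic time unless the slate is close to the boundary of the axiom. The second carries our ball family over to mPJR+.

**Corollary 1 (Exact verification).** *Let $g=\min\{1,|\beta^\star(X)-1|\}$. Without knowing $g$, one can decide mEJR+ within the time of Theorem 2 and, if $g>0$, also within $O(n^2g^{-1}\log(2/g))$ time.*

**Corollary 2 (The mPJR+ factor).** *The mPJR+ factor can be approximated within $1+\varepsilon$ in $n^{2+o(1)}k\,\varepsilon^{-1}\log(2/\varepsilon)$ time.*

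### 2.1 Sweeping over Balls

Give each pair $(i,\ell)\in N\times[k]$ a *key* $e(i,\ell)\ge0$, nondecreasing in $\ell$. For $B\subseteq N$, define
$$h_e(B)=\max\Big\{\min_{i\in S}e(i,\ell):\ \ell\in[k],\ S\subseteq B,\ |S|\ge q_\ell\Big\},$$
with $\max\varnothing=0$. This function is monotone in $B$. For $\rho\ge0$,
$$h_e(B)\le\rho\iff |\{i\in B:e(i,\ell)>\rho\}|<q_\ell\ \text{ for all }\ell\in[k].\tag{1}$$
We write $h$ for $h_e$ with the *true keys* $e(i,\ell)=\Delta_\ell(i,X)$.

**Lemma 1 (Ball formula).** *We have $\beta^\star(X)=\max_{c\in C,\,r\ge0}h(B(c,r))/r$. The maximum is attained with $r=\Delta(i,c)$ for some voter $i$.*

*Proof.* Let $(\ell,S)$ attain $\beta^\star(X)$, and let $c$ attain $r=r_X(S)$. Then $r$ is a distance from $c$ to a voter and $S\subseteq B(c,r)$, so $h(B(c,r))/r\ge\beta^\star(X)$.

Conversely, suppose that $h(B(c,r))>0$ is attained by $(\ell,S)$. Then $r_X(S)\le r$, so $h(B(c,r))/r\le\beta^\star(X)$. □

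Algorithm 1 maximizes such ratios over any given sequence of sets. Each pair $(i,\ell)$ is either *live* or *deleted*. A set $B$ is *overfull* if, for some $\ell$, at least $q_\ell$ voters $i\in B$ have $(i,\ell)$ live. Deletion in key order comes from Anonymous (2026), who uses a separate order for each level. Here one order serves all levels.

> **Algorithm 1** Sweep
>
> **Require:** pairs $(B_1,r_1),\dots,(B_M,r_M)$ with $0\le r_1\le\dots\le r_M$; a list $E$ of all pairs $(i,\ell)$ sorted by key, in which each voter's pairs appear in increasing order of $\ell$
>
> 1. Mark every pair in $E$ live. Set $\rho\leftarrow0$ and $\beta\leftarrow0$.
> 2. For $t=1,\dots,M$:
>    - While $B_t$ is overfull, delete the first live pair of $E$ and set $\rho$ to its key.
>    - Set $\beta\leftarrow\max\{\beta,\rho/r_t\}$.
> 3. Return $\beta$.

**Lemma 2 (Correctness).** *Algorithm 1 returns $\max_t h_e(B_t)/r_t$.*

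*Proof.* A deletion never makes a set overfull. Hence, after step $t$, the deleted pairs form the shortest prefix of $E$ whose deletion leaves none of $B_1,\dots,B_t$ overfull.

Let $\rho_t=\max_{s\le t}h_e(B_s)$. By (1), the pairs with key at most $\rho_t$ form one such prefix, so $\rho\le\rho_t$. Every pair with key above $\rho$ is still live, so (1) also gives $\rho_t\le\rho$. The output is therefore $\max_t\rho_t/r_t$.

Finally, $\rho_t=h_e(B_s)$ for some $s\le t$, and $r_s\le r_t$. Thus $h_e(B_t)/r_t\le\rho_t/r_t\le h_e(B_s)/r_s$, and the two maxima agree. □

**Lemma 3 (Runtime).** *If each $B_t$ can be listed in $O(n)$ time, Algorithm 1 runs in $O(nM+nk)$ time.*

*Proof.* Maintain the number $u_i$ of deleted pairs of each voter $i$. The pair $(i,\ell)$ is live exactly when $u_i<\ell$.

At the start of step $t$, mark the members of $B_t$ and form a histogram of their values $u_i$. Its prefix sums are the live counts at all $k$ levels. Also record how many levels have a count of at least $q_\ell$. This takes $O(n+k)=O(n)$ time.

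A deletion changes at most one count, so it and the next loop test take $O(1)$ time. There are at most $nk$ deletions in the whole run. □

### 2.2 Approximating the mEJR+ Factor

To apply Lemma 3, we need a short list of balls and a fast way to build $E$. Both come from the *greedy order* of Gonzalez (1985).

In a greedy order $p_1,p_2,\dots$ of a point set, $p_1$ is arbitrary, and each $p_j$ is a remaining point farthest from $\{p_1,\dots,p_{j-1}\}$. Call this distance $\lambda_j$, and set $\lambda_1=\infty$. The order takes $O(n^2)$ time to compute, by maintaining each point's distance to the current prefix. The values $\lambda_j$ are nonincreasing, and two properties hold.

- **Packing.** If $i\ne j$, then $\Delta(p_i,p_j)\ge\min\{\lambda_i,\lambda_j\}$.
- **Covering.** For each real $t\ge0$, every point of the set is within distance $t$ of some $p_j$ with $\lambda_j>t$.

Packing is immediate. For covering, the points with $\lambda_j>t$ form a nonempty prefix. The next point, if any, is farthest from this prefix and is within distance $t$ of it.

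**Lemma 4 (Sparse ball family).** *For $\eta\in(0,1]$, there is a family $\mathcal F\subseteq C\times[0,\infty)$ of size $O(n\eta^{-1}\log(2/\eta))$ with the following property. For all $c\in C$ and $r\ge0$, some $(c',R)\in\mathcal F$ satisfies*
$$B(c,r)\subseteq B(c',R)\qquad\text{and}\qquad R\le(1+\eta)^2r.$$
*The family can be built and sorted by radius in $O(n^2+n|\mathcal F|)$ time.*

*Proof.* **Construction.** Let $c_1,c_2,\dots$ be a greedy order of $C$, and put
$$D_j=\{\Delta(i,c_j):i\in N\}\cap[0,2\lambda_j/\eta].$$
For each $j$, repeat the following until every element of $D_j$ is discarded: take the largest remaining element $R$, add $(c_j,R)$ to $\mathcal F$, and discard all elements in $[R/(1+\eta),R]$. Each member of $\mathcal F$ costs $O(n)$ time. Since $|\mathcal F|\le n^2$, sorting costs $O(|\mathcal F|\log n)$.

**Containment.** Given $(c,r)$, covering yields $c_j$ with $\lambda_j>\eta r$ and $\Delta(c,c_j)\le\eta r$. Let $r'=\max_{i\in B(c,r)}\Delta(i,c_j)$. Then $r'\le(1+\eta)r\le2\lambda_j/\eta$, so $r'\in D_j$. The radius $R$ that discarded $r'$ satisfies $r'\le R\le(1+\eta)r'$. Hence $(c_j,R)$ has both required properties.

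**Size.** Each center contributes radius zero once. For $t$ an integer power of two, call $(j,t)$ *occupied* if $D_j$ meets $(t/2,t]$. Successive positive radii of one center differ by a factor greater than $1+\eta$, so an occupied pair accounts for $O(1/\eta)$ radii. It remains to show that $O(n\log(2/\eta))$ pairs are occupied.

An occupied pair with $\lambda_j\le3t$ has $\lambda_j/3\le t<4\lambda_j/\eta$. There are $O(\log(2/\eta))$ such pairs for each $j$.

Now consider an occupied pair with $\lambda_j>3t$. Define $\mu(c_i)=\lambda_i$ on $C$, and $\mu(x)=\min_{c\in C}\Delta(x,c)$ on $X$. We charge $(j,t)$ to a point $p\in N$ satisfying
$$\Delta(p,c_j)\le3t/2\qquad\text{and}\qquad t/4<\mu(p)\le3t/2.\tag{2}$$
To find $p$, take a voter $v$ with $t/2<\Delta(v,c_j)\le t$.

- If no point of $C$ is within distance $t/4$ of $v$, then $v\in X$, and $p=v$ satisfies (2).
- Otherwise, covering and the triangle inequality give $c_i$ with $\lambda_i>t/4$ and $\Delta(v,c_i)\le t/2$. Then $i\ne j$ and $\Delta(c_i,c_j)\le3t/2$. Since $\lambda_j>3t$, packing forces $\lambda_i\le3t/2$. So $p=c_i$ satisfies (2).

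For a fixed $p$, condition (2) allows at most three values of $t$. For fixed $p$ and $t$, at most one $j$ is charged to $p$: two such centers would be within distance $3t$ of each other, contrary to packing. Thus at most $3n$ occupied pairs have $\lambda_j>3t$. □

Sorting the true keys could take $\Theta(n^2\log n)$ time when $k$ is large. We avoid this by rounding. In a greedy order, each new distance is close to one whose position is already known.

**Lemma 5 (Approximate sorting).** *For $\eta\in(0,1]$, one can compute in $O(n^2/\eta)$ time values $\widetilde\Delta(i,j)$ with*
$$\Delta(i,j)/(1+\eta)\le\widetilde\Delta(i,j)\le(1+\eta)\Delta(i,j),$$
*together with a list of all pairs in $N\times N$ sorted by $\widetilde\Delta$.*

*Proof.* Keep a sorted, doubly linked list of positive values, in which consecutive values differ by a factor greater than $1+\eta$. To *place* a pair at distance $D>0$, first walk to the position of $D$ in the list. If a neighboring value is within a factor $1+\eta$ of $D$, assign the pair to its node. Otherwise, insert a node of value $D$ and assign the pair to it. This preserves the spacing. If the walk starts at a value within a factor $4$ of $D$, it takes $O(1/\eta)$ steps. Pairs at distance zero are assigned to a separate node of value zero.

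Let $p_1,\dots,p_n$ be a greedy order of $N$. For $j=2,\dots,n$, we assign all pairs $\{p_i,p_j\}$ with $i<j$. Let $p'$ be an earlier point with $\Delta(p',p_j)=\lambda_j$. If $\lambda_j=0$, give $\{p_i,p_j\}$ the node of $\{p_i,p'\}$.

Suppose $\lambda_j>0$. By packing, $\lambda_j$ is at most every value in the list, so $\{p',p_j\}$ can be placed at the bottom in constant time. For each other $i<j$, let $D=\Delta(p_i,p_j)\ge\lambda_j$.

- If $D\le2\lambda_j$, start the walk at the node of $\{p',p_j\}$.
- If $D>2\lambda_j$, the triangle inequality gives $D/2\le\Delta(p_i,p')\le3D/2$. Start at the node of $\{p_i,p'\}$, which was assigned earlier.

In both cases, the starting value is within a factor $2(1+\eta)\le4$ of $D$. Finally, let $\widetilde\Delta$ be the value of the assigned node, and read off the pairs node by node. □

*Proof of Theorem 1.* Set $\eta=\varepsilon/6$ and scan the list of Lemma 5. When voter $i$ appears for the $\ell$th time in a pair $(i,x)$ with $x\in X$, append $(i,\ell)$ to $E$ with key $e(i,\ell)=\widetilde\Delta(i,x)$. This builds a valid list $E$ in $O(n^2)$ time.

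Order statistics, minima and maxima preserve multiplicative error bounds. So each key is within a factor $1+\eta$ of the true key, and $h_e$ is within a factor $1+\eta$ of $h$.

Run Algorithm 1 on the pairs $(B(c,R),R)$ with $(c,R)\in\mathcal F$, and let $\beta$ be its output. Lemmas 1 and 2 give $\beta\le(1+\eta)\beta^\star(X)$. Applying Lemma 4 to a maximizing ball of Lemma 1, and using monotonicity of $h$, gives $\beta\ge\beta^\star(X)/(1+\eta)^3$. This includes a maximizing radius of zero, since then $R=0$.

Return $\widehat\beta=(1+\eta)^3\beta$. The guarantee follows from $(1+\varepsilon/6)^4\le1+\varepsilon$ for $\varepsilon\le1$. By Lemmas 3–5, the total time is $O(n^2/\eta+n|\mathcal F|)=O(n^2\varepsilon^{-1}\log(2/\varepsilon))$. □

### 2.3 Computing the mEJR+ Factor Exactly

The exact factor requires all balls, so we can no longer spend $O(n)$ time on each. Instead, we maintain the live counts of all candidates together, in small square tiles. The next lemma is proved in Appendix B.

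**Lemma 6 (Tile updates).** *There is a $w=\Theta(\log n/\log\log n)$ for which the following holds after $O(n\log n)$ shared preprocessing. A $w\times w$ matrix of $O(\log n)$-bit integers can be maintained under two kinds of update:*

1. *add $1$ to a suffix of one row;*
2. *subtract a $0/1$ vector, packed in one word, from one column.*

*Initialization takes $O(w^2)$ time. Each update takes $O(\log w)$ amortized time and reports whether the matrix has a nonnegative entry.*

*Proof of Theorem 2.* In $O(n^2\log n)$ time, build $E$ from the true keys and sort the pairs $(c,i)\in C\times N$ by distance. Start with $A_c=\varnothing$ for all $c\in C$. If the $t$th pair is $(c,i)$, step $t$ of Algorithm 1 inserts $i$ into $A_c$ and uses $B_t=A_c$ and $r_t=\Delta(i,c)$.

We always have $B_t\subseteq B(c,r_t)$, with equality at the last pair of $c$ at that distance. By Lemmas 1 and 2, the output is $\beta^\star(X)$.

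To implement the loop test, maintain the numbers $u_i$ of Lemma 3 and the matrix
$$Y[c,\ell]=|\{i\in A_c:(i,\ell)\text{ is live}\}|-q_\ell.$$
Every row other than the current one was entirely negative at the start or after its own last step, and it has not increased since. Thus $B_t$ is overfull exactly when $Y$ has a nonnegative entry.

Split $Y$ into $w\times w$ tiles, padding with entries that start at $-n-1$. A row receives at most $n$ increments, so the padding stays negative. Maintain each tile by Lemma 6, and count the tiles with a nonnegative entry. For each voter $i$ and each block of $w$ rows, also store the packed indicator vector of $\{c:i\in A_c\}$. The two operations are as follows.

- Inserting $i$ into $A_c$ adds $1$ to the entries of row $c$ with $\ell>u_i$. This changes one indicator vector and makes at most $\lceil k/w\rceil$ updates of the first kind.
- Deleting $(i,\ell)$ subtracts the indicator vectors of $i$ from column $\ell$. This makes at most $\lceil n/w\rceil$ updates of the second kind.

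There are at most $n^2$ insertions and $nk$ deletions, and initializing the tiles takes $O(n^2)$ time. The total is
$$O\big(n^2\log n+(n^2+n^2k/w)\log w\big),$$
which is the claimed bound. □

## 3 Lower Bounds

In the Orthogonal Vectors problem (OV), we are given two lists $P,Q$ of $m$ vectors in $\{0,1\}^d$. The task is to decide whether $\langle x,y\rangle=0$ for some $x\in P$ and $y\in Q$. The *OV hypothesis*, in its moderate-dimension form (Gao et al., 2017), says that no algorithm does this in $m^{2-\delta}\operatorname{poly}(d)$ time for any fixed $\delta>0$. Appendix A comments on its status. Only part (c) below uses it.

**Theorem 3 (Limits on further improvement).**

*(a) For $2\le k\le n/4$ and $\varepsilon<1$, every algorithm with the guarantee of Theorem 1 reads $\Omega(n^2)$ distances in the worst case.*

*(b) For each fixed $k\ge2$, every algebraic computation tree deciding mEJR+ has depth $\Omega(n^2\log n)$.*

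*(c) Assume the OV hypothesis, and fix $\delta,\kappa\in(0,1)$. Then mEJR+ cannot be decided in $O(n^2(\log n+k^{1-\delta}))$ time, even when $k\le n^\kappa$. Nor can the guarantee of Theorem 1 be achieved in $O(n^2\varepsilon^{-(1-\delta)})$ time.*

### 3.1 From Schedules to Metrics

All three parts use one construction. Let $U$, $V$ and $X$ be disjoint subsets of $N$, and let $T>0$. A *schedule* consists of

- arrival times $a(c,i)\in[0,T]$ for $c\in U$ and $i\in V$;
- departure times $b(i,\ell)\in[0,T]$ for $i\in V$ and $\ell\in[k]$, nondecreasing in $\ell$.

Its *load* is $L(c,\ell,t)=|\{i\in V:a(c,i)\le t<b(i,\ell)\}|$.

A schedule defines distances as follows. A voter $i\in V$ is at distance $1+a(c,i)/T$ from $c\in U$, and at distance $1+b(i,\ell)/T$ from the $\ell$th member of $X$. Distinct points outside $V$ are at distance $1$. All remaining pairs of distinct points are at distance $2$. These distances lie in $[1,2]$, so they form a metric. Moreover, $\Delta_\ell(i,X)=1+b(i,\ell)/T$ for $i\in V$.

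**Lemma 7 (Realization).** *In this metric, $X$ violates mEJR+ if and only if $L(c,\ell,t)\ge q_\ell$ for some $c\in U$, $\ell\in[k]$ and real $t$. If all times are integers, a violation implies $\beta^\star(X)\ge1+1/(2T)$.*

*Proof.* If $L(c,\ell,t)\ge q_\ell$, the counted voters form a set $S$ with $r_X(S)\le1+t/T<\min_{i\in S}\Delta_\ell(i,X)$.

Conversely, let $(\ell,S)$ be a violation. Since $|S|\ge2$, we have
$$1\le r_X(S)<\min_{i\in S}\Delta_\ell(i,X)\le2.$$
Voters outside $V$ have $\Delta_\ell(i,X)\le1$, so $S\subseteq V$. An unselected candidate outside $U$ is at distance $2$ from some member of $S$. Hence $r_X(S)$ is attained by some $c\in U$, and all of $S$ is counted at $t=\max_{i\in S}a(c,i)$.

With integer times, the numerator of the violating ratio exceeds its denominator by at least $1/T$, and the denominator is at most $2$. □

### 3.2 Encoding Orthogonal Vectors

We let groups of voters arrive one after another and stay for a period proportional to $\ell$. The loads then remain close to their quotas at many levels at once. As a result, the same few distances are tested against a different vector at each level.

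**Lemma 8 (Reduction).** *Let $J,s\ge1$ and $d\ge4$ be integers. An OV instance in dimension $d$ with $1\le|P|\le(Js)^2$ and $1\le|Q|\le J$ can be turned, in $O(n^2)$ time, into an instance with $n=8Jsd$ and $k=8J$ such that:*

- *if there is no orthogonal pair, then $\beta^\star(X)\le1$;*
- *otherwise, $\beta^\star(X)\ge1+1/(2n)$.*

*Proof.* Replace each $x\in P$ by $(x,\mathbf 1-x)$ and each $y\in Q$ by $(y,\mathbf 0)$. Inner products are unchanged, the dimension is $2d$, and each vector of $P$ has exactly $d$ ones.

Let $V=[2Js]\times[2d]$, and call $\{g\}\times[2d]$ *group $g$*. Then $|V|=n/2$. Take $|U|=n/4$, which is possible because $k\le n/4$. Note that $q_\ell=\ell sd$.

Choose vectors $x_{c,g}\in P$ for $c\in U$ and $g\in[2Js]$, so that every vector of $P$ occurs with some $g\le Js$. There is room for this, as $|U|\cdot Js\ge(Js)^2$. Choose $y_1,\dots,y_k\in Q$ so that every vector of $Q$ occurs among the first $J$. Set $T=n$ and
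$$a(c,(g,j))=\begin{cases}g&\text{if }x_{c,g}[j]=1,\\ T&\text{otherwise,}\end{cases}\qquad b((g,j),\ell)=g+\ell s-y_\ell[j].$$
The departure times are nondecreasing in $\ell$ because $s\ge1$. They lie between $1$ and $10Js\le T$.

All times are integers, so it suffices to consider integer $t$. Put $g_0=t-\ell s+1$. Only the $\ell s$ groups $g_0,\dots,t$ can contribute to $L(c,\ell,t)$. If group $g_0$ exists, it contributes $d-\langle x_{c,g_0},y_\ell\rangle$. Each other existing group in this range contributes $d$. Therefore
$$L(c,\ell,t)\ge q_\ell\iff g_0\ge1,\quad t\le2Js,\quad\text{and}\quad\langle x_{c,g_0},y_\ell\rangle=0.$$

A violation thus gives an orthogonal pair. Conversely, any orthogonal pair equals $(x_{c,g},y_\ell)$ for some $g\le Js$ and $\ell\le J$. It gives a violation at $t=g+\ell s-1\le2Js$. Lemma 7 completes the proof. □

### 3.3 Proof of Theorem 3

In parts (a) and (b), departure times do not depend on $\ell$. Only the smallest quota $q_1$ then matters. In both parts, $|U|=p$, and $V$ consists of $q_1-1$ *old* voters and $p$ *new* voters. Old voters arrive at time $0$ for every candidate, and new voters depart at time $T$.

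**(a)** Take $p=\lfloor n/8\rfloor$ and $T=1$. The sets fit in $N$ because $q_1-1+2p+k\le n$. Let old voters depart at time $T$, and let new voters arrive at time $T$. Every load is below $q_1$, so $\beta^\star(X)\le1$ and the algorithm must output less than $2$.

Changing any one of the $p^2$ arrival times of new voters to $0$ changes one distance. It creates $q_1$ voters at distance $1$ from a candidate and at distance $2$ from all of $X$, so $\beta^\star(X)\ge2$. The algorithm must therefore read all $p^2$ of these distances.

**(b)** We use the theorem of Ben-Or (1983): an algebraic computation tree deciding a subset of $\mathbb R^D$ with $K$ connected components has depth at least $c_1\log K-c_2D$, for absolute constants $c_1,c_2>0$.

Take $p=\lfloor n/(4k)\rfloor$ and $T=p+1$. For large $n$, the sets fit in $N$ and $q_1-1\ge p$. Let $p$ old voters depart at times $1,\dots,p$, and the other old voters at time $T$. The arrival times of new voters form a variable matrix $z\in[0,p]^{p\times p}$. The load is zero outside $0\le t<T$, and in this range
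$$L(c,1,t)=q_1-1-\lfloor t\rfloor+|\{j:z_{c,j}\le t\}|.$$
So mEJR+ holds exactly when, in every row of $z$, the $j$th smallest entry is at least $j$ for all $j$.

Given a tree deciding mEJR+, add $O(p^2)$ operations that check $z\in[0,p]^{p\times p}$, check that every row sums to $p(p+1)/2$, and compute the distances. The new tree accepts exactly the matrices whose rows are permutations of $[p]$. These are $(p!)^p$ isolated points of $\mathbb R^{p^2}$. Hence the depth is $\Omega(p^2\log p)=\Omega(n^2\log n)$.

**(c)** Take an OV instance with lists of length $m$, padded so that $d\ge4$. Let $J=\lceil m^{\kappa/4}\rceil$ and $s=\lceil\sqrt m/J\rceil$. Split $Q$ into $\lceil m/J\rceil$ parts of size at most $J$, and apply Lemma 8 to $P$ and each part. Here $\sqrt m\le n=O(d\sqrt m)$, and $k=8J\le n^\kappa$ for large $m$. The supposed verifier would solve OV in time
$$O\big((m/J)\cdot md^2\,(\log(md)+J^{1-\delta})\big)\le m^{2-\delta\kappa/4}\operatorname{poly}(d).$$

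For the second claim, take $J=\lceil\sqrt m\rceil$ and $s=1$. An estimate with $\varepsilon=1/(4n)$ distinguishes the two cases of Lemma 8. The supposed approximation algorithm would solve OV in $O(\sqrt m\cdot n^{3-\delta})=O(m^{2-\delta/2}d^3)$ time. □

## 4 Discussion

Both terms in the earlier $O(n^2(\log n+k))$ bound come from asking for an exact answer. At any fixed accuracy, the factor costs no more than reading the distance matrix, up to a constant. For the exact factor our saving is only close to logarithmic, and Theorem 3(c) shows that a polynomial saving would require a new algorithm for OV.

These results are asymptotic, and we have run no experiments. We do not expect a speedup at the slate size $k=10$ used by Anonymous (2026); the gains concern larger slates. Our lower bounds use general metrics, so faster algorithms may exist in low-dimensional Euclidean space. It also remains open whether the $\log(2/\varepsilon)$ in Theorem 1, or the factor $k$ in Corollary 2, can be removed.

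## A Related Work

**Social choice.** Brill & Peters (2023) introduced EJR+ and the counting test that underlies (1). Kellerhals & Peters (2024) transferred such axioms to metric spaces. He et al. (2026) verify mPJR+ by submodular minimization or, for small $k$, by computing maximum overlaps of intervals. Our schedules use the same interval view, and our construction is related to their embedding of approval elections in metrics. Springham (2026) verifies approval-based PJR+ by minimum cuts. Applying that test to every ball gives the exact mPJR+ factor in $n^{3+o(1)}k$ time. Corollary 2 applies it only to our sparse family.

**Metric data structures.** Dropping a point of a greedy order once the scale exceeds about $\lambda_j/\eta$ is the idea behind sparse filtrations (Sheehy, 2013; Cavanna et al., 2015; Alonso, 2024), which build on net-trees (Har-Peled & Mendel, 2006). The size bounds for those filtrations depend on the dimension. Lemma 4 counts balls rather than their intersections and has no such dependence. Small families of balls also appear in nearest-neighbor search (Har-Peled, 2001; Sabharwal et al., 2006). Lemma 6 combines a standard tree of prefix maxima with table lookup in the manner of Arlazarov et al. (1970).

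**Fine-grained complexity.** Sornat et al. (2021) applied fine-grained reductions to voting. The OV hypothesis was originally supported by the Strong Exponential Time Hypothesis (Williams, 2005), which is among the hypotheses recently reported refuted; see Bringmann & Gorbachev (2026, Section 1.3). We do not assume it. To our knowledge the OV hypothesis remains open, and the reduction in Lemma 8 is unconditional.

## B Details Omitted from Section 2

*Proof of Lemma 6.* Let $w$ be a power of two, and work in phases of $w^2$ updates. At the start of a phase, store the true matrix $Y^0$. Let $K^0$ be its copy with entries clipped to $[-w^2-1,w^2]$. During the phase, apply the updates only to a working matrix $K$, initially $K^0$.

An update changes each entry by at most one. So an entry clipped from above stays nonnegative throughout the phase in both $K$ and the true matrix, and an entry clipped from below stays negative in both. The other entries agree. It therefore suffices to test $K$. At the end of the phase, the true matrix is $Y^0+K-K^0$.

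Represent $K$ by the difference vectors $K[\cdot,\ell]-K[\cdot,\ell-1]$ for $\ell\in[w]$, where $K[\cdot,0]=0$. An update changes at most two of these vectors. Store them at the leaves of a complete binary tree. Each node holds the sum $\sigma$ of its vectors and the coordinatewise maximum $\tau$ of their nonempty prefix sums. These are computed from the left and right children by
$$\sigma=\sigma_L+\sigma_R,\qquad \tau=\max\{\tau_L,\ \sigma_L+\tau_R\}.$$
At the root, $\tau$ lists the row maxima of $K$.

Every coordinate above is a difference of two entries of $K$, including column zero. It thus has magnitude $O(w^2)$, and a whole vector takes $O(w\log w)$ bits. For large $n$, choose $w=\Theta(\log n/\log\log n)$ so that this is at most $\frac12\log_2 n$.

Tabulate the coordinatewise sum, difference and maximum of two packed vectors, and the test for a nonnegative coordinate. These tables have $O(n)$ entries and take $O(n\log n)$ time to build. A node can now be recomputed in constant time, so an update takes $O(\log w)$ time. Unpacking $K$ and starting the next phase takes $O(w^2)$ time, which is constant per update. □

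*Proof of Corollary 1.* Apply Theorem 1 with $\varepsilon=1,\frac12,\frac14,\dots$. Accept as soon as $\widehat\beta\le1$, and reject as soon as $\widehat\beta>1+\varepsilon$. Both answers are correct.

Once $\varepsilon<g$, one of them is given. Indeed, if $\beta^\star(X)\le1-g$, then $\widehat\beta\le(1+\varepsilon)(1-g)\le1$. If $\beta^\star(X)\ge1+g$, then $\widehat\beta>1+\varepsilon$. The time bounds grow geometrically and sum to $O(n^2g^{-1}\log(2/g))$. Interleave this procedure with the algorithm of Theorem 2, and stop when either finishes. □

*Proof of Corollary 2.* Define $h^{\mathrm P}$ like $h$, but with the numerator of the mPJR+ factor. It is monotone, and the proof of Lemma 1 applies unchanged. By Lemma 4 with $\eta=\varepsilon/6$, the value
$$(1+\eta)^2\max_{(c,R)\in\mathcal F}h^{\mathrm P}(B(c,R))/R$$
lies between the mPJR+ factor and $1+\varepsilon$ times that factor.

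Let $\Gamma_\rho(S)$ be the set of members of $X$ within distance $\rho$ of some voter in $S$. For $\rho\ge0$, we have $h^{\mathrm P}(B)>\rho$ exactly when some $S\subseteq B$ satisfies $|\Gamma_\rho(S)|+1\le k|S|/n$. Equivalently,
$$\min_{S\subseteq B}\big(n|\Gamma_\rho(S)|-k|S|\big)\le-n.$$
By Springham (2026, Proposition 2), this minimum plus $k|B|$ is the value of a minimum cut in an explicit network with $O(nk)$ edges and integer capacities at most $n$. Such a cut can be found deterministically in $(nk)^{1+o(1)}$ time (van den Brand et al., 2023).

The value $h^{\mathrm P}(B)$ is one of the $nk$ distances between voters and members of $X$, which include zero. After these are sorted once, binary search finds it with $O(\log n)$ cuts. Summing over $\mathcal F$ gives the stated time. □
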